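# An extrapolated interior point method for subanalytic nonlinear semidefinite programming: quadratic convergence of bounded iterates without second order conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kato, Yabe and Yamashita proposed a primal-dual interior point method for nonlinear semidefinite programming and proved that, for a fixed barrier parameter, its accumulation points satisfy the shifted barrier KKT conditions. We add to their method a vanishing linear perturbation of the objective and a safeguarded extrapolation step. Suppose that the problem functions are twice continuously differentiable and subanalytic (for example, real analytic), that the primal iterates are bounded, and that each line search run uses bounded, uniformly positive definite matrices and commuting scalings. Then, for any prescribed positive barrier parameter, the whole primal-dual sequence converges Q-quadratically to a shifted barrier KKT point. When the barrier parameter is driven to zero, it converges Q-quadratically to a KKT point unless the multipliers diverge. In that case the sequence with normalized multipliers converges Q-quadratically, and its limit shows that the Mangasarian-Fromovitz condition fails. No convexity, second order condition, strict complementarity or isolatedness of solutions is assumed. Each late iteration uses one Hessian, one factorization and a fixed, problem-dependent number of gradients. The results are asymptotic and assume exact arithmetic.

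**Keywords.** Nonlinear semidefinite programming, Primal-dual interior point method, Shifted barrier KKT conditions, Global convergence, Quadratic convergence

## 1 Introduction

This paper deals with the nonlinear semidefinite programming (SDP) problem

$$\min\ f(x)\quad\text{s.t.}\quad g(x)=0,\quad X(x)\succeq0, \tag{1.1}$$

where $f:\mathbf R^n\to\mathbf R$, $g:\mathbf R^n\to\mathbf R^m$ and $X:\mathbf R^n\to\mathbf S^p$ are twice continuously differentiable and $\mathbf S^p$ is the space of real symmetric matrices of order $p\ge1$. We suppose that a point of $\mathcal D=\{x: X(x)\succ0\}$ is known.

Yamashita, Yabe and Harada [21] gave a globally convergent primal-dual interior point method for (1.1). Kato, Yabe and Yamashita [12] obtained a differentiable merit function from the shifted barrier KKT (SBKKT) conditions. Their main result, [12, Theorem 4.1], states that every accumulation point of their line search algorithm is an SBKKT point, under boundedness, definiteness and commutativity assumptions. Yamakawa and Yamashita [18] gave another differentiable merit function. For problems without equality constraints, Arahata, Okuno and Takeda [2] obtained second order accumulation points and an iteration bound for a fixed barrier parameter. These global results do not assert convergence of the whole sequence.

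Fast convergence is known near regular solutions. Yamashita and Yabe [20] proved superlinear convergence under the second order sufficient condition, strict complementarity and nondegeneracy. Okuno [16] established a central path without nondegeneracy, assuming strict complementarity, an enhanced second order condition and the Mangasarian-Fromovitz constraint qualification (MFCQ). The Newton-type methods of [3, 9] converge locally and quadratically under weakened second order conditions and constraint qualifications.

We show that such conditions are not needed when the data are subanalytic. Under this hypothesis, for bounded primal iterates, and with the assumptions of [12] on the line search except that the scalings need not be bounded, we prove the following.

- The unmodified line search algorithm of [12] converges to a single SBKKT point (Theorem 4.1).
- After a perturbation and an extrapolation step are added, the primal-dual sequence converges **Q-quadratically** to an SBKKT point. If the barrier parameter is driven to zero instead, it converges Q-quadratically to a KKT point whenever the MFCQ holds at the primal limit. Without any constraint qualification, the sequence with normalized multipliers still converges Q-quadratically (Theorem 4.2).

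The second statement is the main result. It gives accuracy $\varepsilon$ after $O(\log\log(1/\varepsilon))$ evaluations of the problem functions and their first two derivatives, with a constant that depends on the problem and the run. To our knowledge, no superlinear rate was known for nonconvex nonlinear SDP in this generality. No deterministic method has this property for all $C^\infty$ data (Remark 4.2).

Several ingredients are due to others. Extrapolation along barrier trajectories goes back to Fiacco and McCormick [10]. Extrapolation in a fractional power of a homotopy parameter is the power series endgame of Morgan, Sommese and Wampler [14]. Generic perturbations were used to obtain regular homotopy paths by Chow, Mallet-Paret and Yorke [6], and for nonlinear SDP by Yang and Yu [22]. Graña Drummond and Peterzil [11] and Basu and Mohammad-Nezhad [4] studied central paths by o-minimal geometry, and [4] shows that a power substitution makes bounded central paths of polynomial problems analytic at their limit. Mohammad-Nezhad, Sampourmahani and Terlaky [13] use such ramification for superlinear methods in linear SDP. The passage to the whole sequence in Theorem 4.1 is the argument of Absil, Mahony and Andrews [1]. Our contribution is a safeguarded method that provably settles on one path after finitely many line search runs, although neither the path, nor its ramification index, nor its conditioning is known in advance.

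Section 2 states the optimality conditions and the outer algorithm. Section 3 describes the line search and the extrapolation. Section 4 contains the convergence analysis.

We write $\langle U,V\rangle=\operatorname{tr}(UV^T)$, and $\|\cdot\|_F$ is the Frobenius norm. The symbol $\|\cdot\|$ is the spectral norm for a single matrix and the Euclidean norm for vectors and for tuples of vectors and matrices.

## 2 Optimality conditions and algorithm for finding an SBKKT or KKT point

Let $w=(x,y,Z)\in\mathbf R^n\times\mathbf R^m\times\mathbf S^p$. Put $A_i(x)=\partial X(x)/\partial x_i$ and $\mathcal A^*(x)Z=(\langle A_i(x),Z\rangle)_{i=1}^n$, and let $\nabla g(x)$ be the $n\times m$ matrix of constraint gradients. For $\mu\ge0$ define

$$r(w,\mu)=\bigl(\nabla f(x)-\nabla g(x)y-\mathcal A^*(x)Z,\ \ g(x)+\mu y,\ \ X(x)Z-\mu I\bigr).$$

The point $w$ is an *interior point* if $X(x)\succ0$ and $Z\succ0$. It is an *SBKKT point* for $\mu>0$ if it is interior and $r(w,\mu)=0$. It is a *KKT point* if $r(w,0)=0$, $X(x)\succeq0$ and $Z\succeq0$.

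We say that the *MFCQ* holds at a point $x$ with $X(x)\succeq0$ if $\nabla g(x)$ has full column rank and some $v$ satisfies

$$\nabla g(x)^Tv=0,\qquad X(x)+\sum_i v_iA_i(x)\succ0.$$

Here $g(x)=0$ is not required.

For $x\in\mathcal D$ and $\mu>0$, let

$$F_{BP}(x,\mu)=f(x)+\frac1{2\mu}\|g(x)\|^2-\mu\log\det X(x),\qquad w(x,\mu)=\Bigl(x,-\frac{g(x)}\mu,\ \mu X(x)^{-1}\Bigr).$$

Then $r(w(x,\mu),\mu)=(\nabla F_{BP}(x,\mu),0,0)$. Since the multipliers may be unbounded, we also use the normalization

$$\pi(w)=(x,\ \kappa,\ \kappa y,\ \kappa Z),\qquad \kappa=(1+\|y\|^2+\|Z\|_F^2)^{-1/2}.$$

The map $\pi$ is injective and 1-Lipschitz, and its inverse is locally Lipschitz on its range.

Fix a target $\mu_*\ge0$. The choice $\mu_*>0$ asks for an SBKKT point, as in [12, Theorem 4.1], and $\mu_*=0$ asks for a KKT point. For $t>0$ and $\xi\in\mathbf R^n$ define

$$\Phi_\xi(x,t)=\nabla F_{BP}(x,\mu_*+t)-t^2\xi,\qquad J(x,t)=\nabla^2F_{BP}(x,\mu_*+t),\qquad u(x,t)=\pi\bigl(w(x,\mu_*+t)\bigr).$$

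Thus $\Phi_\xi$ is the gradient of the barrier penalty function for the perturbed objective $f(x)-t^2\xi^Tx$, and $J$ is its Jacobian with respect to $x$.

The algorithm uses vectors $\xi_2,\xi_3,\dots$ in the unit ball, chosen by one of two rules.

**(R1)** Take a list $\zeta_1,\zeta_2,\dots$ in which every rational point of the unit ball occurs infinitely often. Put $\xi_K=\zeta_i$ for $i!\le K<(i+1)!$.

**(R2)** Take one vector $\xi$ in the unit ball, for example at random. Put $\xi_K=\xi$ for all $K$.

The subroutines SDPLS and EX are given in Section 3.

**Algorithm SDPEX**

**Step 0.** (Initialization) Choose $t_0\in(0,1/2]$ and an interior point $w_{-1}$. Define $t_{k+1}=t_k^2$ and $\mu_k=\mu_*+t_k$ for all $k\geq0$. Set $k=0$ and $K=1$.

**Step 1.** (Line search run) Set $K:=K+1$ and $R:=1/(2K)$. Starting from $w_{k-1}$, apply Algorithm SDPLS with barrier parameter $\mu_k$ and objective $f(x)-t_k^2\xi_K^Tx$, until its primal iterate satisfies

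$$\|\Phi_{\xi_K}(x,t_k)\|\le t_k^K. \tag{2.1}$$

Set $x_k=x$ and $w_k=w(x_k,\mu_k)$.

**Step 2.** (Extrapolation) Apply Algorithm EX to $(x_k,t_k,K,\xi_K)$. Set $k:=k+1$.

**Step 3.** (Acceptance) Test whether Algorithm EX has returned a point $\bar x\in\mathcal D$ that satisfies (2.1) and

$$e:=\|u(\bar x,t_k)-u(x_{k-1},t_{k-1})\|\le R. \tag{2.2}$$

If so, set $x_k=\bar x$, $w_k=w(x_k,\mu_k)$ and $R:=Ke^2$, and go to Step 2. Otherwise go to Step 1. □

Every $x_k$ satisfies (2.1) with some $K\ge2$, so

$$\|r(w_k,\mu_k)\|\le2t_k^2. \tag{2.3}$$

In particular, the test $\|r(w_k,\mu_k)\|\le M_c\mu_k$ of [12, (2.8)] holds for any given $M_c>0$ if $t_0\le M_c/2$. For $\mu_*=0$, our algorithm is then an instance of the outer scheme SDPIP of [12].

## 3 How to obtain the next iterate

### 3.1 Algorithm SDPLS

We recall the line search algorithm of [12] for a fixed $\mu>0$ and an objective $f$. Let $w$ be an interior point, and write $X=X(x)$. Denote the eigenvalues of $XZ$ by $\lambda_1,\dots,\lambda_p$ and their mean by $\bar\lambda$. Put

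$$\eta^2=\sum_i(\lambda_i-\mu)^2=\|X^{1/2}(Z-\mu X^{-1})X^{1/2}\|_F^2.$$

The merit function is $F=F_{BP}+\nu F_{PD}$, where $\nu>0$ and

$$F_{PD}(w)=\frac12\|g(x)+\mu y\|^2+\log\frac{\bar\lambda+\eta^2}{(\prod_i\lambda_i)^{1/p}}.$$

The logarithm is nonnegative by the inequality of arithmetic and geometric means.

Choose a nonsingular $T\in\mathbf S^p$ for which $\widetilde X=TXT$ and $\widetilde Z=T^{-1}ZT^{-1}$ commute. For $U\in\mathbf S^p$ put $\mathcal WU=TVT$, where $V$ solves

$$\widetilde XV+V\widetilde X=\widetilde Z(TUT)+(TUT)\widetilde Z.$$

Choose also a symmetric matrix $G$, which normally approximates the Hessian of the Lagrangian. Let $H_{ij}=\langle A_i,\mathcal WA_j\rangle$ and $M=G+H+\mu^{-1}\nabla g\nabla g^T$. With $\Delta X=\sum_i\Delta x_iA_i$, the direction $\Delta w$ is given by

$$M\Delta x=-\nabla F_{BP},\qquad \mu\Delta y=-(g+\mu y+\nabla g^T\Delta x),\qquad \Delta Z=\mu X^{-1}-Z-\mathcal W\Delta X. \tag{3.1}$$

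By [12, Lemma 3.6], the derivative $D$ of $F$ at $w$ along $\Delta w$ satisfies

$$D\le-\Delta x^TM\Delta x-\nu\|g+\mu y\|^2-\nu\frac{\eta^2}{\bar\lambda+\eta^2}. \tag{3.2}$$

**Algorithm SDPLS** ([12])

**Step 0.** (Initialization) Take an interior point $w^0$ and parameters $\beta,\delta,\varepsilon_0\in(0,1)$. Set $l=0$.

**Step 1.** (Direction) Choose $G_l$ and $T_l$, and compute $\Delta w^l$ by (3.1) and the derivative $D_l$.

**Step 2.** (Step size) Let $\bar\alpha$ be the largest $\alpha\in(0,1]$ such that $Z+\alpha\Delta Z\succeq(1-\delta)Z$ and, if $X(\cdot)$ is affine, $X+\alpha\Delta X\succeq(1-\delta)X$. Let $\alpha_l$ be the first of $\bar\alpha,\bar\alpha\beta,\bar\alpha\beta^2,\dots$ for which $w^l+\alpha_l\Delta w^l$ is interior and

$$F(w^l+\alpha_l\Delta w^l)\le F(w^l)+\varepsilon_0\alpha_lD_l.$$

**Step 3.** (Update) Set $w^{l+1}=w^l+\alpha_l\Delta w^l$ and $l:=l+1$, and go to Step 1. □

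The next lemma bounds $\mathcal W$ independently of the scaling.

**Lemma 3.1.** *The operator $\mathcal W$ is self-adjoint and positive definite, and*

$$\|X^{1/2}(\mathcal WU)X^{1/2}\|_F\le\bigl(\max_i\lambda_i\bigr)\|X^{-1/2}UX^{-1/2}\|_F.$$

*Proof.* Choose an orthogonal matrix $O$ with $O\widetilde XO^T=\operatorname{diag}(\omega_i)$ and $O\widetilde ZO^T=\operatorname{diag}(\lambda_i/\omega_i)$. Put $S=\operatorname{diag}(\omega_i^{-1/2})OT$. Then $SXS^T=I$, so $SX^{1/2}$ is orthogonal. Solving the equation for $V$ entrywise gives

$$\bigl(S^{-T}(\mathcal WU)S^{-1}\bigr)_{ij}=\frac{\omega_j\lambda_i+\omega_i\lambda_j}{\omega_i+\omega_j}\,(SUS^T)_{ij}.$$

The factor on the right is a convex combination of $\lambda_i$ and $\lambda_j$. All the assertions follow. □

### 3.2 Algorithm EX

The extrapolation uses the variable $t^{1/K}$. Thus $K$ serves both as the accuracy exponent in (2.1) and as a guess for a multiple of the ramification index of a solution path.

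**Algorithm EX**

**Step 0.** (Nodes) Given $(x,t,K,\xi)$, put $s=t^{1/K}$, $d=3K^2$ and

$$s_i=s\Bigl(1-\frac{i\,t^K}d\Bigr),\qquad \tau_i=s_i^K\qquad(i=0,\dots,d-1).$$

Factorize $J=J(x,t)$. If $J$ is singular, report failure.

**Step 1.** (Sampling) For each $i$, start from $z=x$ and repeat

$$z:=z-J^{-1}\Phi_\xi(z,\tau_i)$$

$2Kd$ times. Call the result $z_i$. If some $z$ leaves $\mathcal D$, report failure.

**Step 2.** (Extrapolation) Return

$$\bar x=\sum_{i=0}^{d-1}\ell_iz_i,\qquad \ell_i=\prod_{j\ne i}\frac{s^2-s_j}{s_i-s_j}.\qquad\square$$

Together with the acceptance test, this takes one Hessian, one factorization and at most $18K^5+1$ evaluations of $\Phi_\xi$.

## 4 Global and quadratic convergence

We use the following assumptions.

**Assumptions**

**(A1)** $f$, $g$ and $X$ are of class $C^2$ on $\mathbf R^n$.

**(A2)** In each run of Algorithm SDPLS, the sequence $\{x^l\}$ is bounded.

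**(A3)** In each run, the matrices $M_l$ are uniformly positive definite and the matrices $G_l+H_l$ are bounded. The constants may depend on the run.

**(A4)** Each scaling $T_l$ makes $\widetilde X$ and $\widetilde Z$ commute.

**(A5)** The graphs of $f$, $g$ and $X$ are subanalytic.

Assumptions (A1)–(A3) are those of [12]. Assumption (A4) omits the bounds on $T_l$ and $T_l^{-1}$ required there. Assumption (A5) holds for all real analytic and all semialgebraic functions.

We call a set or a map *definable* if it is globally subanalytic. By (A1) and (A5), the restrictions of $f$, $g$, $X$ and their first two derivatives to any closed ball are definable. We need the following standard facts; see [7, 8], and [5] for the gradient inequality.

**(P1)** Semialgebraic sets, and analytic functions restricted to compact intervals, are definable. So is every set described by a first order formula in definable data. A definable set is a finite union of connected embedded $C^1$ submanifolds. Hence it is measurable, it is finite if it is discrete, and it is nowhere dense if it has measure zero. A definable null subset of $\mathbf R$ is finite.

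**(P2)** Suppose that a definable subset of $(0,1)\times\mathbf R^n$ has finite fibers over all small $t$. Then, over some interval $(0,\bar t)$, it is a finite disjoint union of graphs of continuous definable maps.

**(P3)** For small $t>0$, a bounded definable function of $t$ is a convergent power series in $t^{1/q}$, for some integer $q\ge1$.

**(P4)** A continuous definable map on a compact set is Hölder continuous. If a real function $\phi$ is $C^1$ and definable near a compact set and $v\in\mathbf R$, there is $b\in(0,1)$ such that $\|\nabla\phi\|\ge|\phi-v|^{1-b}$ at all points of that set where $|\phi-v|$ is sufficiently small.

Apply (P4) to $\phi=\det X$ and $v=0$. For every closed ball $\Omega$ we obtain $b,c>0$ such that

$$1+\|\nabla\log\det X(x)\|\ge c\,(\det X(x))^{-b}\qquad(x\in\Omega\cap\mathcal D). \tag{4.1}$$

### 4.1 Convergence of Algorithm SDPLS

**Theorem 4.1.** *Suppose that* (A1)–(A4) *hold, and let $\{w^l\}$ be an infinite run of Algorithm SDPLS. Then $\{w^l\}$ lies in a compact set of interior points, $\nabla F_{BP}(x^l,\mu)\to0$, and every accumulation point is an SBKKT point. If* (A5) *also holds, then $\sum_l\|w^{l+1}-w^l\|<\infty$, so the whole sequence converges.*

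*Proof.* In this proof $c$ and $C$ denote positive constants independent of $l$.

The values $F(w^l)$ do not increase, and $F_{PD}\ge0$. By (A2), $\det X(x^l)$ is therefore bounded away from zero and $F_{BP}(x^l,\mu)$ is bounded. It follows that $F_{PD}(w^l)$ is bounded. Hence $\{y^l\}$ is bounded, and at every iterate

$$\bar\lambda+(\bar\lambda-\mu)^2\le\bar\lambda+\eta^2\le C\Bigl(\prod_i\lambda_i\Bigr)^{1/p}\le C\bar\lambda.$$

This confines first $\bar\lambda$, and then each $\lambda_i$, to a compact subset of $(0,\infty)$. So $\{w^l\}$ lies in a compact set $\mathcal C$ of interior points.

Put

$$\chi_l=\|\nabla F_{BP}(x^l,\mu)\|+\|g(x^l)+\mu y^l\|+\|Z^l-\mu X(x^l)^{-1}\|_F.$$

The operators $\mathcal W_l$ are bounded by Lemma 3.1. Thus (3.1), (3.2) and (A3) give

$$\|\Delta w^l\|\le C\chi_l,\qquad D_l\le-c\chi_l^2. \tag{4.2}$$

Fix $\epsilon>0$. The directions are bounded, and $\nabla F$ is uniformly continuous near $\mathcal C$. Hence there is $\alpha_\epsilon>0$ such that, whenever $\chi_l\ge\epsilon$, every step size in $(0,\alpha_\epsilon]$ meets all the requirements of Step 2. Such an iteration decreases $F$ by at least $c\varepsilon_0\beta\alpha_\epsilon\epsilon^2$, which can happen only finitely often. Thus $\chi_l\to0$, and the first assertions follow.

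Now assume (A5). The function $F_{PD}$ is a smooth nonnegative function of the triple $(g+\mu y,X,Z)$. It vanishes at every triple $(0,X,\mu X^{-1})$, and hence so does its gradient. Therefore $\|\nabla F(w^l)\|\le C\chi_l$.

Let $h_l=F(w^l)-\lim_jF(w^j)$. If some $h_l$ is zero, the sequence is constant from then on by (4.2). Otherwise, since $F$ is definable near $\mathcal C$, (P4) gives $h_l^{1-b}\le C\chi_l$ for large $l$. By concavity and (4.2),

$$h_l^b-h_{l+1}^b\ge b\,h_l^{b-1}(h_l-h_{l+1})\ge c\,\alpha_l\chi_l\ge c'\|w^{l+1}-w^l\|$$

with $c'>0$. Summing over $l$ finishes the proof. □

In particular, Step 1 of Algorithm SDPEX always terminates.

**Remark 4.1.** Algorithm SDPLS alone can converge sublinearly. For $f(x)=x^4$, $X\equiv1$ and $m=0$, assumption (A3) gives $|x^{l+1}-x^l|\le C|x^l|^3$. So $x^{l+1}/x^l\to1$ unless an iterate is exactly zero.

### 4.2 Solution paths of the perturbed problem

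Throughout this subsection we assume (A1) and (A5) and fix a closed ball $\Omega\subset\mathbf R^n$. We call $\xi$ *regular for $\Omega$* if, for all sufficiently small $t>0$, the matrix $J(x,t)$ is nonsingular at every zero $x\in\Omega\cap\mathcal D$ of $\Phi_\xi(\cdot,t)$.

**Lemma 4.1.** *The vectors that are not regular for $\Omega$ form a nowhere dense set of measure zero.*

*Proof.* Let $B$ be the set of $(t,\xi)\in(0,1)\times\mathbf R^n$ for which some $x\in\Omega\cap\mathcal D$ satisfies $\Phi_\xi(x,t)=0$ and $\det J(x,t)=0$. The logarithm does not occur in $\Phi_\xi$ or $J$, so $B$ is definable.

If $(t,\xi)\in B$, then $t^2\xi$ is a critical value of the $C^1$ map $\nabla F_{BP}(\cdot,\mu_*+t):\mathcal D\to\mathbf R^n$. By Sard's theorem [17], each section of $B$ with fixed $t$ is a null set. By Fubini's theorem, $\{t:(t,\xi)\in B\}$ is null for almost every $\xi$. It is then finite by (P1), and $\xi$ is regular.

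The set of nonregular vectors is definable and null, and hence nowhere dense. □

The matrices $J(x,t)$ may become singular or unbounded as $t\to0$. The next lemma shows that they do so at most at a polynomial rate.

**Lemma 4.2.** *Let $\xi$ be regular for $\Omega$ with $\|\xi\|\le1$, and write $\Phi=\Phi_\xi$. There are $\bar t\in(0,1)$, $\theta\in(0,1]$, positive integers $N$ and $q$, and a finite set $\Gamma$ of continuous paths $\gamma:(0,\bar t)\to\Omega\cap\mathcal D$ with the following properties.*

(i) *For $0<t<\bar t$, the points $\gamma(t)$, $\gamma\in\Gamma$, are distinct and are exactly the zeros of $\Phi(\cdot,t)$ in $\Omega\cap\mathcal D$.*

(ii) *Each $\gamma\in\Gamma$ is a convergent power series in $t^{1/q}$. Moreover,*

$$u(\gamma(t),t)=u_\gamma+c_\gamma t^{a_\gamma}+o(t^{a_\gamma})\qquad(t\to0)$$

*with $c_\gamma\ne0$ and $a_\gamma>0$.*

(iii) *Let $0<t<\bar t$, $x\in\Omega\cap\mathcal D$ and $\|\Phi(x,t)\|\le t^N$. Then $\|J(x,t)^{-1}\|\le t^{-N}$. On the set*

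$$\{(z,\tau):\|z-x\|\le t^N,\ t/2\le\tau\le t\}$$

*we have $z\in\mathcal D$, the maps $\Phi$ and $u$ are Lipschitz with constant $t^{-N}$, and*

$$\|J(z,\tau)-J(x,t)\|\le t^{-N}\bigl(\|z-x\|+t-\tau\bigr)^\theta.$$

*Proof.* (i) For small $t$ the zeros are isolated by the inverse function theorem. Apply (P1) and (P2).

(ii) The maps $\gamma(t)$ and $u(\gamma(t),t)$ are bounded and definable. By (P3), they are power series in $t^{1/q}$ for a common $q$. If $u(\gamma(t),t)$ were constant, then $w(\gamma(t),\mu_*+t)$ would be constant because $\pi$ is injective. This contradicts $XZ=(\mu_*+t)I$. So the series has a first nonconstant term.

(iii) Let $x\in\Omega\cap\mathcal D$ and $\|\Phi(x,t)\|\le1$. Since $\mu_*+t\ge t$, the definition of $\Phi$ gives $\|\nabla\log\det X(x)\|\le Ct^{-2}$, with $C$ independent of $x$ and $t$. By (4.1) and the boundedness of $X$ on $\Omega$, there is $N_1$ such that, for all small $t$, every such $x$ belongs to the compact set

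$$\Omega_t=\{x\in\Omega: X(x)\succeq t^{N_1}I\}.$$

Let $\sigma_{\min}$ denote the least singular value, and consider

$$\varphi(t)=\min\Bigl\{1,\ \inf_{x\in\Omega_t}\bigl(\|\Phi(x,t)\|+\sigma_{\min}(J(x,t))\bigr)\Bigr\}.$$

This function is definable. It is positive for small $t$, by regularity and compactness. By (P3), $\varphi(t)\ge2t^{N_2}$ for some $N_2$ and all small $t$. Hence $\|\Phi(x,t)\|\le t^{N_2}$ implies $\|J(x,t)^{-1}\|\le t^{-N_2}$.

Next let $\|z-x\|\le t^{N_1+1}$ and $t/2\le\tau\le t$, with $t$ small. Then $X(z)\succeq\frac12t^{N_1}I$. On this convex set, the functions $1/\det X(z)$ and $1/(\mu_*+\tau)$ and their first derivatives are bounded by a fixed power of $1/t$.

The entries of $\Phi(z,\tau)$, $w(z,\mu_*+\tau)$ and $J(z,\tau)$ are polynomials in these two functions, in $z$ and $\tau$, and in the problem functions and their derivatives. Second derivatives occur only in $J$. On the closed unit neighborhood of $\Omega$, the problem functions and their first derivatives are bounded and Lipschitz. Their second derivatives are bounded and, by (P4), Hölder continuous with some exponent $\theta$. Since $\pi$ is 1-Lipschitz, all the assertions hold for a large $N$ and a small $\bar t$. □

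We now show that Algorithm EX stays on one path once $K$ is a large multiple of $q$.

**Lemma 4.3.** *In the setting of Lemma 4.2, there is $K_0$ with the following property. Let $K\ge K_0$ be a multiple of $q$, and let $0<t\le2^{-K^2}$. Suppose that $x\in\mathcal D$, that $\Omega$ contains the unit ball around $x$, and that $\|\Phi(x,t)\|\le t^K$.*

*Then exactly one $\gamma\in\Gamma$ satisfies $\|x-\gamma(t)\|\le t^{K/2}$. Algorithm EX applied to $(x,t,K,\xi)$ returns a point $\bar x\in\mathcal D$ with*

$$\|\bar x-\gamma(t^2)\|\le t^{2K},\qquad\|\Phi(\bar x,t^2)\|\le t^{2K}, \tag{4.3}$$

$$\tfrac12\|c_\gamma\|t^{a_\gamma}\le\|u(\bar x,t^2)-u(x,t)\|\le2\|c_\gamma\|t^{a_\gamma}. \tag{4.4}$$

*Proof.* We have $t\le2^{-K^2}$ and $s=t^{1/K}\le2^{-K}$. Because of these bounds, each estimate below holds for all $K$ above a threshold that does not depend on $x$ or $t$.

*The samples lie near one path.* The nodes satisfy $0\le t-\tau_i\le Kt^{K+1}\le t^K$. Let $\mathcal B$ be the closed ball of radius $t^{K/2}$ around $x$. For $\tau\in[t-t^K,t]$ put

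$$P_\tau(z)=z-J(x,t)^{-1}\Phi(z,\tau).$$

By Lemma 4.2(iii), $\mathcal B\subset\Omega\cap\mathcal D$, and on $\mathcal B$ the Jacobian of $P_\tau$ has norm at most

$$t^{-2N}(2t^{K/2})^\theta\le t.$$

The same lemma gives

$$\|P_\tau(x)-x\|\le t^{-N}(t^K+t^{K-N})\le\tfrac12t^{K/2}.$$

Thus $P_\tau$ maps $\mathcal B$ into itself and is a contraction with factor $t$. Its fixed point is the only zero of $\Phi(\cdot,\tau)$ in $\mathcal B$, and it depends continuously on $\tau$.

The paths in $\Gamma$ are continuous, finite in number and distinct at every $\tau$. Since the interval $[t-t^K,t]$ is connected, all these fixed points lie on one path $\gamma$. This proves the first assertion. It also shows that Algorithm EX does not fail and that

$$\|z_i-\gamma(\tau_i)\|\le t^{2Kd}. \tag{4.5}$$

*The effect of the sampling errors.* We have $|s^2-s_j|\le s$, and $|s_i-s_j|\ge st^K/d$ for $i\ne j$. As $d\le1/t$,

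$$\sum_i|\ell_i|\le d\,(dt^{-K})^{d-1}\le t^{-(K+1)d}.$$

Together with (4.5), this yields

$$\Bigl\|\bar x-\sum_i\ell_i\gamma(\tau_i)\Bigr\|\le t^{(K-1)d}\le t^{3K}. \tag{4.6}$$

*The interpolation error.* By Lemma 4.2(ii), $\gamma(\tau)=\psi_0(\tau^{1/q})$, where $\psi_0$ is holomorphic near a closed complex disc $|\sigma|\le\rho$ with $\rho<1$. Since $q$ divides $K$, the function

$$\psi(\sigma)=\psi_0(\sigma^{K/q})$$

is holomorphic near the same disc and is bounded there independently of $K$. Moreover, $\psi(s_i)=\gamma(\tau_i)$ and $\psi(s^2)=\gamma(t^2)$.

Cauchy's estimate bounds the components of $\psi^{(d)}/d!$ on $[0,\rho/2]$ by a constant times $(2/\rho)^d$. The Lagrange remainder formula, applied to each component, now gives

$$\Bigl\|\gamma(t^2)-\sum_i\ell_i\gamma(\tau_i)\Bigr\|\le C\Bigl(\frac{2s}\rho\Bigr)^d\le Cs^{5d/6}=Ct^{5K/2}. \tag{4.7}$$

Here $C$ is independent of $K$, $x$ and $t$, and we have used $2/\rho\le s^{-1/6}$.

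*The conclusion.* By (4.6) and (4.7), $\|\bar x-\gamma(t^2)\|\le t^{2K+2N}$. Apply Lemma 4.2(iii) at the zero $(\gamma(t^2),t^2)$. It gives $\bar x\in\mathcal D$, the estimates (4.3), and

$$\|u(\bar x,t^2)-u(\gamma(t^2),t^2)\|\le t^{2K}.$$

The same lemma at $(x,t)$ gives

$$\|u(x,t)-u(\gamma(t),t)\|\le t^{K/2-N}.$$

Both errors are at most $t^{a_\gamma+1}$. Therefore (4.4) follows from the expansion in Lemma 4.2(ii). Since $\Gamma$ is finite, one $K_0$ serves for all paths. □

### 4.3 Quadratic convergence of Algorithm SDPEX

A sequence $v_k\to v^*$ converges *Q-quadratically* if $\|v_{k+1}-v^*\|\le C\|v_k-v^*\|^2$ for some $C$ and all large $k$. We can now prove the main result.

**Theorem 4.2.** *Suppose that* (A1)–(A5) *hold and that the sequence $\{x_k\}$ of Algorithm SDPEX is bounded. Use either rule* (R1), *or rule* (R2) *with $\xi$ outside a certain null set that depends only on $f$, $g$, $X$ and $\mu_*$. Then the following hold.*

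(i) *Step 1 is executed only finitely often. Every later iteration uses one Hessian, one factorization and a fixed number of evaluations of the problem functions and their first derivatives.*

(ii) *The sequence $\pi(w_k)$ converges Q-quadratically to a point $(x^*,\kappa^*,\bar y,\bar Z)$. The accuracy $\|x_k-x^*\|\le\varepsilon$ is reached after $O(\log\log(1/\varepsilon))$ evaluations in total as $\varepsilon\to0$, with a constant that depends on the run.*

(iii) *If $\mu_*>0$, then $w_k$ converges Q-quadratically to an SBKKT point for $\mu_*$.*

(iv) *If $\mu_*=0$, exactly one of the following occurs.*

- (a) *$w_k$ converges Q-quadratically to a KKT point of* (1.1).
- (b) *$\|(y_k,Z_k)\|\to\infty$, and*

$$\nabla g(x^*)\bar y+\mathcal A^*(x^*)\bar Z=0,\quad X(x^*)\bar Z=0,\quad X(x^*)\succeq0,\quad\bar Z\succeq0,\quad\|(\bar y,\bar Z)\|=1. \tag{4.8}$$

*If the MFCQ holds at $x^*$, then* (a) *occurs.*

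*Proof.* By Theorem 4.1, the sequence $\{w_k\}$ is well defined. For rule (R2), we exclude the vectors that fail to be regular for some ball with center $0$ and integer radius. They form a null set by Lemma 4.1.

(i) Suppose that Step 1 is executed infinitely often. Then $K$ takes every integer value at least $2$. Let $\Omega$ be a ball with center $0$ and integer radius that contains the unit ball around every $x_k$.

Under (R2), $\xi$ is regular for $\Omega$. Under (R1), Lemma 4.1 provides a rational vector $\xi$ in the unit ball that is regular for $\Omega$, and $\xi_{i!}=\xi$ for infinitely many $i$. Apply Lemmas 4.2 and 4.3 to this $\xi$. Under either rule, $\xi_K=\xi$ for infinitely many multiples $K$ of $q$. Fix such a $K\ge\max\{K_0,8\}$, so large that

$$K\ge\frac8{\|c_\gamma\|},\qquad 2\|c_\gamma\|\,2^{-a_\gamma K^2}\le\frac1{2K}\qquad\text{for all }\gamma\in\Gamma. \tag{4.9}$$

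Let $x_k$ be the point produced by Step 1 with this value of $K$. Step 1 is executed at most once for each index, so $k\ge K-2$. Hence

$$t_k\le2^{-2^{K-2}}\le2^{-K^2},$$

and Lemma 4.3 applies to $(x_k,t_k)$. Let $\gamma$ be the path that it gives. The trial point satisfies (2.1) by (4.3), because $t_k^{2K}=t_{k+1}^K$. It satisfies (2.2) by (4.4) and (4.9). So it is accepted.

Now suppose that, for some $j\ge k$, Lemma 4.3 has been applied to $(x_j,t_j)$ with the path $\gamma$ and the trial point has been accepted as $x_{j+1}$. By (4.3), the lemma applies to $(x_{j+1},t_{j+1})$, and

$$\|x_{j+1}-\gamma(t_{j+1})\|\le t_{j+1}^K\le t_{j+1}^{K/2}.$$

So it gives the same path $\gamma$. Let $e_j$ and $e_{j+1}$ be the values of $e$ in the two trials. By (4.4) and (4.9),

$$e_{j+1}\le2\|c_\gamma\|t_j^{2a_\gamma}\le\frac8{\|c_\gamma\|}e_j^2\le Ke_j^2=R.$$

The next trial point also satisfies (2.1) by (4.3), so it is accepted. By induction, Step 1 is never executed again, which is a contradiction.

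Thus $K$ is eventually constant, and the cost per iteration is the one given in Section 3.2.

(ii) Let $K$ now denote the final value, and let $x_{k_0}$ be the last point produced by Step 1. Put $u_k=\pi(w_k)$ and $e_k=\|u_{k+1}-u_k\|$. The test (2.2) gives

$$Ke_{k_0}\le\tfrac12,\qquad Ke_{k+1}\le(Ke_k)^2\quad(k\ge k_0).$$

Hence $Ke_k\le2^{-2^{k-k_0}}$, and $u_k$ converges to some $u^*$. For large $k$ we have $\sum_{j>k}e_j\le e_k/2$, so

$$\tfrac12e_k\le\|u_k-u^*\|\le\tfrac32e_k.$$

It follows that $\|u_{k+1}-u^*\|\le6K\|u_k-u^*\|^2$. The work up to $x_{k_0}$ is finite and independent of $\varepsilon$. The evaluation count therefore follows from (i) and the bound on $e_k$.

(iii) and (iv). Suppose first that $\kappa^*>0$. Then $w_k\to w^*=(x^*,\bar y/\kappa^*,\bar Z/\kappa^*)$. The convergence is Q-quadratic because $\pi$ is bi-Lipschitz near $w^*$. By (2.3), $r(w^*,\mu_*)=0$, and $X(x^*)$ and $Z^*$ are positive semidefinite. So $w^*$ is a KKT point if $\mu_*=0$. If $\mu_*>0$, the equation $X(x^*)Z^*=\mu_*I$ makes both matrices positive definite, and $w^*$ is an SBKKT point.

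If $\mu_*>0$, then (2.3) shows that $\nabla\log\det X(x_k)$ is bounded. By (4.1), $\det X(x_k)$ is bounded away from zero. Hence $\{w_k\}$ is bounded and $\kappa^*>0$. This proves (iii).

It remains to treat $\mu_*=0$ and $\kappa^*=0$. Then $\|(y_k,Z_k)\|\to\infty$. Multiply the first and third components of $r(w_k,\mu_k)$ by $\kappa_k$ and let $k\to\infty$. By (2.3), this gives (4.8).

Suppose in addition that the MFCQ holds at $x^*$ with a vector $v$. Then (4.8) implies

$$\Bigl\langle X(x^*)+\sum_iv_iA_i(x^*),\ \bar Z\Bigr\rangle=-v^T\nabla g(x^*)\bar y=0.$$

The first matrix is positive definite, so $\bar Z=0$. The rank condition then gives $\bar y=0$, which contradicts $\|(\bar y,\bar Z)\|=1$. □

If $\mathcal D$ is bounded, all the assumptions on the iterates can be enforced. Both boundedness assumptions are then automatic, and the choices $T_l=X(x^l)^{-1/2}$ and $G_l=I$ give (A4) and (A3). Indeed, $M_l\succeq I$ by Lemma 3.1. The compactness argument in Theorem 4.1 then applies, and Lemma 3.1 bounds $H_l$.

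**Remark 4.2.** Assumption (A5) cannot be replaced by $C^\infty$ smoothness in the evaluation bound. We show this by a resisting oracle argument in the manner of [15, 19]. Take $n=1$, $m=0$ and $X\equiv1$. Consider any deterministic method that sees $f$ only through its values and derivatives at successive points $z_1,z_2,\dots$. We construct $\phi=f'$ as the method runs.

Put $I_0=[-1,1]$, with $\phi=-1$ to its left and $\phi=1$ to its right. Given $z_k$, let $I_k$ be the second or the fourth fifth of $I_{k-1}$, whichever is farther from $z_k$. Its distance from $z_k$ is at least $5^{-k}$.

On each component of $I_{k-1}\setminus I_k$, let $|\phi|$ fall from $2^{-(k-1)^2}$ at the outer end to $2^{-k^2}$ at the inner end. For this use a rescaled copy of a fixed monotone $C^\infty$ step that is flat at both ends. Take $\phi$ negative on the left and positive on the right. On one component, add to $|\phi|$ a nonnegative multiple of a rescaled fixed bump, so that $\phi$ has integral zero over the two components.

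The $i$-th derivative of $\phi$ on these components is $O(5^{ik}2^{-(k-1)^2})$, which tends to zero as $k\to\infty$. So $\phi$ extends to a $C^\infty$ function whose only zero is the common point $x^*$ of the intervals $I_k$. Since $\phi$ has integral zero over every $I_k$, the function $f(x)=\int_{-1}^x\phi$ is determined outside $I_k$ after $k$ steps. All answers given to the method are therefore consistent with $f$.

For this $f$ we have $|z_k-x^*|\ge5^{-k}$ for all $k$. Hence at least $\log_5(1/\varepsilon)$ evaluations are needed before an evaluation point lies within $\varepsilon$ of the only stationary point.

## 5 Concluding remarks

For subanalytic $C^2$ data and bounded primal iterates, and under assumptions (A3) and (A4), we have strengthened the theorem of Kato, Yabe and Yamashita from a statement on accumulation points to convergence of the whole sequence. With a vanishing perturbation and a safeguarded extrapolation, the convergence is Q-quadratic. This remains true as the barrier parameter tends to zero, with normalized multipliers if these diverge. No second order condition or strict complementarity is used.

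The result is asymptotic. We give no bound on the final value of $K$ or on the work spent in the line search runs, and the limit is only shown to satisfy first order conditions. The nodes of Algorithm EX were chosen to keep the proof short. They are tightly clustered and would require high precision arithmetic, and we make no claim about practical efficiency.
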